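# The false positive cost of penalty search for changes in a Gaussian mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

The CROPS algorithm finds the segmentations that minimise a penalised cost as the penalty varies. It skips some of those found by Segment Neighbourhood search, and it has been suggested that these are of little value. We determine how much can be lost, for the square error cost and independent Gaussian noise, as the length $n$ of the data grows. For every odd $m=o(\log n/\log\log n)$ and every fixed $0<\eta<1$ we construct a signal with $m$ changes which, with probability tending to one, Segment Neighbourhood recovers exactly. A simple criterion that does not use $m$ also recovers it. Yet every penalty gives either none of the true changes or at least $n^{(1-\eta)/m}$ false ones. We then show that the exponent is sharp. Suppose that the number of changes and the inverse of the smallest gap between distinct levels are polylogarithmic in $n$, and that detection is judged at a polylogarithmic tolerance. Then for each odd $j\ge3$ an explicit penalty gives at most $n^{1/j}(\log n)^{O(1)}$ changepoints, and detects at most $j-2$ fewer changes than Segment Neighbourhood given the true number.

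## 1 Introduction

Many changepoint methods trade the fit of a segmentation against its number of segments. The right balance is seldom known in advance, so it is common to compute the segmentations for a whole range of penalties and choose among them afterwards. This can only succeed if a good segmentation is on the list.

Suppose we observe
$$y_t=\theta_t+\varepsilon_t,\qquad t=1,\dots,n,$$
where the $\varepsilon_t$ are independent $N(0,1)$ variables. The true changepoints form the set $\tau^*=\{t:\theta_t\ne\theta_{t+1}\}$, of size $m$. For a segmentation $\tau\subseteq\{1,\dots,n-1\}$, let $\mathcal C(\tau)$ be the residual sum of squares after fitting a mean to each segment. We call $\tau$ *$k$-optimal* if it solves the constrained problem
$$\min_{|\tau|=k}\mathcal C(\tau),\tag{1.1}$$
and *$\beta$-optimal* if it solves the penalised problem
$$\min_\tau\{\mathcal C(\tau)+\beta|\tau|\}.\tag{1.2}$$
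The *penalty path* is the set of segmentations that are $\beta$-optimal for some $\beta\ge0$.

Segment Neighbourhood search (Auger and Lawrence, 1989) solves (1.1) for a range of $k$. The CROPS algorithm of Haynes, Eckley and Fearnhead (2014) traces the penalty path, often much faster. The path only visits values of $k$ on the lower convex hull of the constrained costs (Lavielle, 2005; see Nikolova, 2016, for sparse regression). Haynes et al. (2014, Sections 3.4 and 6) doubt that a reasonable criterion would prefer a skipped segmentation. In support, they note that every concave penalty on $|\tau|$ selects a member of the path (Killick et al., 2012).

Existing theory does not settle the matter. Penalties of order $\log n$ are consistent for sufficiently strong signals (Yao, 1988; Wang et al., 2020; Zheng et al., 2022). Knowing that there is only one change reduces the relevant scale from $\log n$ to $\log\log n$ (Gao et al., 2020; Verzelen et al., 2023), and our case $m=1$ is close in spirit to that fact. In regression, Shen et al. (2013) prove consistency of the constrained estimator under slightly weaker conditions than they need for the penalised one. Our results are nearest in form to those of Su et al. (2017), who show that false discoveries occur early on the Lasso path. We know of no earlier sharp comparison of this kind between (1.1) and the whole path of (1.2).

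Our main contribution is such a comparison. For odd $m=o(\log n/\log\log n)$, Theorem 3.1 gives a signal for which the skipped segmentation is exactly the true one, while the path finds no true change until it has about $n^{1/m}$ false ones. No way of choosing $\beta$ can help, even one that uses $\theta$. Theorem 4.2 gives the matching upper bound for signals with few changes and separated levels, when detection is judged within windows around the true changes. For such signals, three changes can be withheld until about $n^{1/3}$ false positives have appeared, five until about $n^{1/5}$, and so on, and these exponents cannot be raised.

Section 2 collects the facts we need about the noise. Section 3 gives the construction and Section 4 the upper bound. Section 5 finds the exact exponent for a localised signal of fixed shape, allowing segments of length $n^{o(1)}$.

## 2 Background

### 2.1 Segment Costs

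Write $L=\log n$ and $\lambda=\log\log n$. We take $n$ large throughout, and "with high probability" means with probability tending to one. For a vector $x$ and an interval $I$, let $\bar x_I$ be the mean of $x$ on $I$ and put $x(I)=|I|^{1/2}\bar x_I$. Let $\Pi_\tau$ be the projection onto vectors that are constant on the segments of $\tau$. Then $\mathcal C(\tau)=\|y\|^2-G(\tau)$, where the *gain* is
$$G(\tau)=\|\Pi_\tau y\|^2=\sum_{I\text{ a segment of }\tau}y(I)^2 .$$
In (1.1) and (1.2) we may compare an optimal segmentation with any vector $v$, using the cost $\|y-v\|^2$ and an upper bound on the number of jumps of $v$.

Given an integer tolerance $w$, consider the positions in $\{1,\dots,n-1\}$ within distance $w$ of $\tau^*$. We call the maximal intervals of this set *windows*. The number of true positives of $\tau$ is
$$\mathrm{TP}(\tau)=\sum_{\text{windows }W}\min\{|\tau\cap W|,\ |\tau^*\cap W|\},$$
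and the number of false positives is $|\tau|-\mathrm{TP}(\tau)$. We write a window as $W=\{p,\dots,p'-1\}$, so that it indexes the possible jumps among the data points in $[p,p']$.

### 2.2 Fitting the Noise

The largest value of $\varepsilon(I)^2$ is close to $2L$ (Siegmund and Venkatraman, 1995). We need the same bound for a few neighbouring intervals taken together. Say that $I$ is *tied to* $t$ if its distance from $t$ is at most $|I|$. Let $N_t$ be the largest value of $\sum\varepsilon(I)^2$ over families of at most three disjoint intervals tied to $t$. The proof below uses the familiar rounding of intervals to a grid (for example, Arias-Castro et al., 2005).

**Lemma 2.1.** *For all $t$ and $0\le x\le4L$, we have $\Pr(N_t\ge x)\le L^{30}e^{-x/2}$.*

*Proof.* Outside an event of probability at most $n^{-3}$, every interval has $\varepsilon(I)^2\le10L$. If $2^i\le|I|<2^{i+1}$, let $I'=(a,a']$ be the largest subinterval of $I$ with $a,a'$ multiples of $\lceil2^i/L^4\rceil$. This removes at most $|I|/L^4$ points from each end. Hence $|\varepsilon(I)|\le|\varepsilon(I')|+O(L^{-3/2})$, and so $\varepsilon(I)^2\le\varepsilon(I')^2+O(1/L)$.

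The intervals tied to $t$ give $O(L^8)$ different $I'$ at each of $O(L)$ scales. There are thus $O(L^{27})$ rounded families, each made of disjoint intervals. The sum for each is chi-squared with at most three degrees of freedom, and exceeds $x-1$ with probability $O(L^{1/2}e^{-x/2})$. A union bound finishes the proof. ∎

It follows that for any non-random set $A$ of positions, with high probability,
$$\max_{t\in A}N_t\le2\log|A|+62\lambda.\tag{2.1}$$

Now split a given non-random interval using $k$ changepoints. The first and last segments are tied to its ends. The others form $\lfloor k/2\rfloor$ groups of one or two adjacent segments, and each group is tied to a single point. Apply (2.1) to each end and to $A=\{1,\dots,n\}$. With high probability, for all $k$ and all such splits,
$$\sum_I\varepsilon(I)^2\le2\lfloor k/2\rfloor L+31(k+4)\lambda.\tag{2.2}$$

In the other direction, call an interval $U$ an *$s$-decoy* if for every real $\mu$ it has a subinterval $J$ with $|J|(\bar y_J-\mu)^2>2s$. If a vector is constant on $U$, resetting it to $\bar y_J$ on $J$ lowers its cost by more than $2s$ and adds at most two jumps.

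**Lemma 2.2.** *Let $m\le\sqrt n$ and $0\le s\le L-4\lambda$. With high probability there are at least $ne^{-s}/L^4$ disjoint $s$-decoys. On this event, every $\beta$-optimal segmentation with $\beta\le s$ has at least $ne^{-s}/L^4$ changepoints.*

*Proof.* Let $B=\lceil L^3\rceil$. There are at least $n/(2L^3)$ disjoint blocks of length $B+1$ on which $\theta$ is constant. Suppose the first point $t$ of such a block has $\varepsilon_t\ge\sqrt{2s+1}$, and the other $B$ noise values have a non-positive sum. If $\mu-\theta_t>\sqrt{2s/B}$, take $J$ to be those $B$ points. Otherwise take $J=\{t\}$, since then
$$y_t-\mu\ge\sqrt{2s+1}-\sqrt{2s/B}>\sqrt{2s}.$$
So the block is a decoy.

The number of blocks of this kind is binomial, with mean at least a constant times $ne^{-s}L^{-7/2}$. This tends to infinity, and the first claim follows. For $\beta\le s$, a $\beta$-optimal segmentation must split every decoy, which gives the second. ∎

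**Lemma 2.3.** *Let $0\le\beta\le L$ be non-random. With high probability every $\beta$-optimal segmentation has at most $4m+L^{32}ne^{-\beta}$ changepoints.*

*Proof.* Divide the segments into consecutive groups of four, leaving at most three over. The signal is constant on all but at most $m$ groups. Let $I_1,\dots,I_4$ be a group on which it is constant, and assume by symmetry that $|I_2|\le|I_3|$. Then $I_1,I_2,I_3$ are tied to the first point $t$ of $I_2$. Merging them saves a penalty of $2\beta$ and raises the cost by at most $N_t$, so $N_t\ge2\beta$. By Lemma 2.1 and Markov's inequality, with high probability there are at most $L^{31}ne^{-\beta}$ such points $t$. ∎

## 3 Changepoints hidden from a range of penalty values

### 3.1 Construction

Fix $0<\eta<1$ and put $\xi=\eta/4$. For odd $m\ge3$, let $S$ consist of $m-1$ consecutive points in the middle of the data, and set $\theta=0$ outside $S$. On $S$ the signs of $\theta_t$ alternate, and
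$$\theta_t^2=\begin{cases}(1+\xi)L&\text{at the two ends of }S,\\ L&\text{elsewhere in }S.\end{cases}$$
For $m=1$ take $S=\{1\}$ and $\theta_1^2=2\xi L$, again with $\theta=0$ outside $S$. In both cases there are $m$ changes, and $\|\theta\|^2=(m-1+2\xi)L$.

The idea is as follows. By (2.2), an odd number $m$ of changepoints gains at most about $(m-1)L$ from the noise, so the constrained problem prefers the signal. The penalised problem compares gains per changepoint. The signal offers about $(1-1/m)L$, and about $n^{1/m}$ decoys offer more. The extra weight at the ends of $S$ stops the constrained problem from trading part of the signal for decoys.

### 3.2 Theoretical Results

Define the penalty function
$$f(k)=2\lfloor k/2\rfloor\log n+300\,k\log\log n.$$
It depends on neither $m$ nor $\eta$. By (2.2), with high probability it selects no changepoints when $\theta$ is constant.

**Theorem 3.1.** *Let $m=o(\log n/\log\log n)$ be odd, let $\theta$ be the signal above, and let $w=n^{o(1)}$. With high probability the following hold.*

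1. *The true segmentation $\tau^*$ is the unique minimiser of $\mathcal C(\tau)+f(|\tau|)$. In particular, it is the unique $m$-optimal segmentation.*
2. *Every segmentation on the penalty path has either no changepoint within distance $w$ of $\tau^*$, or at least $n^{(1-\eta)/m}$ false positives.*
3. *Every segmentation $\tau$ on the penalty path has $\|\Pi_\tau y-\theta\|^2\ge(1-o(1))\|\theta\|^2$.*

*Proof.* We bound false positives below by $|\tau|-m$, so we may enlarge $w$ and assume $w\ge L$. There is one window, $W=\{p,\dots,p'-1\}$. For a segmentation $\tau$, put $k=|\tau|$ and $r=|\tau\cap W|$. Let $H(\tau)$ be the gain from the $r+1$ segments that meet $[p,p']$. By (2.1), each of these segments has $\varepsilon(I)^2=o(L)$. All such error terms are uniform in $\tau$.

The remaining segments carry no signal, and they are also segments of $\tau\setminus W$. Thus $G-H$ depends only on $\tau\setminus W$, and (2.2) gives
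$$G(\tau)-H(\tau)\le2\lfloor(k-r)/2\rfloor L+31(k+4)\lambda.\tag{3.1}$$

*A bound on $H$.* First let $m\ge3$. The signs alternate and $|S|$ is even, so the sum of $\theta$ over any interval is at most $\sqrt{(1+\xi)L}$ in absolute value. Hence
$$\theta(I)^2\le(1+\xi)L/|I|.\tag{3.2}$$
A segment containing $p$ or $p'$ either misses $S$ or has more than $w$ points, so its gain is $o(L)$. In particular $H=o(L)$ when $r=0$.

When $r\ge1$ there are $r-1$ further segments contributing to $H$. Call one a *hit* if it is a single point of $S$. Suppose there are $a$ hits and $b=r-1-a$ others, and that $e\in\{0,1,2\}$ of the hits are ends of $S$. By (3.2), each of the $b$ others has gain at most $5L/8+o(L)$.

The hits contribute $\sum(\theta_t^2+2\theta_t\varepsilon_t+\varepsilon_t^2)$. With high probability $\sum_{t\in S}\varepsilon_t^2=o(L)$, because $m=o(L)$. Also $\|\theta\|^2=o(L^2)$, so by Kolmogorov's inequality $\sum_{t\in J}\theta_t\varepsilon_t=o(L)$ uniformly over intervals $J\subseteq S$, with high probability. The hits form at most $b+1$ such intervals. Charging the errors for all but one of these to the $b$ other segments gives
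$$H(\tau)\le aL+e\xi L+\tfrac23bL+o(L).\tag{3.3}$$
The same estimates give
$$G(\tau^*)\ge(m-1+2\xi)L-o(L).\tag{3.4}$$

We draw two conclusions for $r\ge1$. If $\tau\not\supseteq\tau^*$, then $e\le1$ or $b\ge1$. As $\xi<1/3$, in either case
$$H(\tau)\le(r-1)L+\xi L+o(L).\tag{3.5}$$
Next put $s=L-(1-3\xi)L/m$. Using $s\ge2L/3$ and $a\le m-1$, we have for every $\tau$ with $r\ge1$ that
$$H(\tau)-rs\le(m-1)(L-s)-s+2\xi L+o(L)=-\xi L+o(L).$$
Therefore
$$H(\tau)<rs.\tag{3.6}$$

When $m=1$, let $t$ be the length of the first segment. Then $H(\tau)\le2\xi L/t+(r+1)o(L)$, and the same formula gives $s=3\xi L$. Note that $t\ge2$ if $\tau\not\supseteq\tau^*$, and that $t>w$ if $r=0$. So (3.4)–(3.6) hold here too, as does $H=o(L)$ for $r=0$.

*Part (1).* Since $m\lambda=o(L)$, (3.4) gives $G(\tau^*)-f(m)\ge2\xi L-o(L)$. Suppose $\tau\not\supseteq\tau^*$. If $r\ge1$, add (3.1) and (3.5) and use $k-1\le2\lfloor k/2\rfloor$. If $r=0$, use (3.1) with $H=o(L)$. In both cases $G(\tau)-f(k)\le\xi L+o(L)$, so $\tau$ is worse than $\tau^*$.

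If $\tau$ strictly contains $\tau^*$, apply (2.2) to the one or two stretches outside $S$. As $m$ is odd,
$$G(\tau)-G(\tau^*)\le(k-m)L+31(k-m+8)\lambda<f(k)-f(m).$$

*Part (2).* Let $\tau$ be $\beta$-optimal. Deleting $\tau\cap W$ loses a gain of at most $H(\tau)$ and saves a penalty of $r\beta$. For $\beta\ge s$, (3.6) therefore forces $r=0$. For $\beta\le s$, Lemma 2.2 gives
$$|\tau|\ge n^{(1-3\xi)/m}/L^4\ge m+n^{(1-\eta)/m},\tag{3.7}$$
where we use $\lambda=o(L/m)$.

*Part (3).* For $\beta\ge s$, the set $S$ lies in one segment of more than $w$ points. So $\|\Pi_\tau\theta\|^2=O(1)$, and
$$\|\Pi_\tau y-\theta\|^2\ge\|\theta-\Pi_\tau\theta\|^2=\|\theta\|^2-O(1).$$

For $\beta<s$, let $\tau'$ be optimal for the penalty $s$. Adding the two optimality inequalities gives $|\tau|\ge|\tau'|$, and hence $G(\tau)\ge G(\tau')$. Comparing $\tau'$ with the empty segmentation gives $G(\tau')\ge s|\tau'|$. By (3.7), $\|\Pi_\tau y\|/\|\theta\|\to\infty$, and the claim follows from the triangle inequality. ∎

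Part (1) supplies a criterion that prefers a skipped segmentation, and does so correctly. By part (3), no member of the path estimates $\theta$ appreciably better than the zero vector. Its square error is at least of order $m\log n$, whereas that of the constrained fit equals, with high probability, a $\chi^2_{m+1}$ variable.

## 4 A matching upper bound

We now allow any signal with $m\ge1$ changes in which any two distinct values of $\theta$ differ by at least $\delta\in(0,1]$. There is no condition on the segment lengths. We compare the path with the $k$-optimal segmentations for $m\le k\le M$. Put
$$R=ML/\delta,\qquad\Lambda=\log R,\qquad w=\lceil R^4\rceil,$$
and assume $R\le n^c$ for a sufficiently small absolute constant $c>0$. Windows and true positives refer to this $w$.

### 4.1 Link between optimisation problems

The next lemma exchanges pieces of a constrained and a penalised solution. Path swapping of this kind is classical for Monge costs (Aggarwal et al., 1994). The square error cost is not Monge, and a direct swap would create extra changepoints. We avoid them by first making the two fits agree at the joins.

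**Lemma 4.1.** *There is an absolute constant $C_1$ such that the following holds with high probability. Let $\tau$ be $k$-optimal with $m\le k\le M$, and let $\rho$ be $\beta$-optimal with $0\le\beta\le L$. Let $V$ be a window or a union of two windows, and suppose $d=|\tau\cap V|-|\rho\cap V|>0$. Then*
$$2\lfloor d/2\rfloor(L-5\Lambda)\le\beta d+C_1\Lambda.\tag{4.1}$$

*Proof.* For a window $\{p,\dots,p'-1\}$, call $p$ and $p'$ *cut points*, omitting $p$ if $p=1$ and $p'$ if $p'=n$. The signal is constant within distance $w$ of each cut point. By (2.1) and Lemma 2.2 we may assume that:

- every interval has $\varepsilon(I)^2\le3L$;
- every interval meeting one of the ranges $[p,p']$ has $\varepsilon(I)^2\le\nu$, where $\nu=O(\Lambda)$;
- there are at least $M$ disjoint $(L-5\Lambda)$-decoys.

*Step 1: a crude bound on the fits.* Let $I$ be a segment of $\tau$ or $\rho$. Let $J$ be its intersection with a true segment, on which the signal has value $\theta_J$. We claim that
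$$|J|(\theta_J-\bar y_I)^2\le K:=36ML.\tag{4.2}$$
For $\rho$, resetting the fit on $J$ needs at most two more jumps. So $|J|(\bar y_J-\bar y_I)^2\le2L$, and (4.2) follows from $\varepsilon(J)^2\le3L$.

For $\tau$, put $u=\Pi_\tau y$. As $k\ge m$ we have $\|y-u\|\le\|y-\theta\|$, and so
$$\|u-\theta\|^2\le2\langle\varepsilon,u-\theta\rangle\le2\|u-\theta\|\,\|\Pi_{\tau\cup\tau^*}\varepsilon\|.$$
Hence $\|u-\theta\|^2\le4(2M+1)\cdot3L\le K$, which implies (4.2).

*Step 2: the fits are accurate at cut points.* Suppose $I$ contains a cut point $p$. We claim that
$$|I|(\bar y_I-\theta_p)^2=O(\Lambda).\tag{4.3}$$
If $\theta$ is constant on $I$, the left side is $\varepsilon(I)^2\le\nu$. Otherwise the piece $J$ containing $p$ has at least $w$ points, so (4.2) gives
$$|\theta_p-\bar y_I|\le\sqrt{K/w}<\delta/2.$$
Consider any piece $J$ with $\Delta=|\theta_J-\theta_p|>0$. Then $\Delta\ge\delta$, so $|\theta_J-\bar y_I|\ge\Delta/2$. By (4.2), $|J|\Delta\le4K/\delta$. There are at most $m$ such pieces, and so
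$$|I|^{1/2}|\bar\theta_I-\theta_p|\le\frac{4mK}{\delta\sqrt w}\le\frac{144}{L}.$$
Together with $\varepsilon(I)^2\le\nu$, this proves (4.3). The argument also shows that $\theta$ takes the same value at all cut points in $I$.

*Step 3: the exchange.* Start from $u=\Pi_\tau y$ and $v=\Pi_\rho y$. For each of the at most four cut points $p$ of $V$, reset each vector to $\theta_p$ on its segment containing $p$. By Step 2 this is well defined, creates no new jumps, and raises each cost by $O(\Lambda)$.

The two vectors now agree at these cut points. Swap their values on the ranges $[p,p']$ belonging to $V$. This gives $u'$ with at most $k-d$ jumps and $v'$ with at most $|\rho|+d$ jumps. A swap preserves the sum of the costs, so
$$\|y-u'\|^2+\|y-v'\|^2\le\mathcal C(\tau)+\mathcal C(\rho)+C_1\Lambda.$$
Optimality of $\rho$ gives $\|y-v'\|^2\ge\mathcal C(\rho)-\beta d$. Hence
$$\|y-u'\|^2\le\mathcal C(\tau)+\beta d+C_1\Lambda.$$

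The vector $u'$ is constant on at least $M-(k-d)\ge d$ of the decoys. Using $\lfloor d/2\rfloor$ of them lowers its cost by at least $2\lfloor d/2\rfloor(L-5\Lambda)$ and leaves at most $k$ jumps. The resulting cost cannot be below $\mathcal C(\tau)$, which gives (4.1). ∎

### 4.2 Theoretical Results

**Theorem 4.2.** *There are absolute constants $C,c>0$ with the following property. Under the assumptions of this section, let $j\ge3$ be odd, possibly depending on $n$, and put*
$$\beta_j=(1-1/j)\log n-C\log R.$$
*With high probability, every $\beta_j$-optimal segmentation $\rho$ satisfies the following.*

1. *It has at most $R^{C+33}n^{1/j}$ changepoints.*
2. *For every $k$-optimal $\tau$ with $m\le k\le M$, we have $\mathrm{TP}(\rho)\ge\mathrm{TP}(\tau)-(j-2)$. More precisely, $\rho$ has fewer changepoints than $\tau$ in at most one window, and the deficit there is odd and at most $j-2$.*
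3. *Suppose also that $R=n^{o(1)}$ and that every jump of $\theta$ has size at least $\kappa\sqrt{\log n}$, for a fixed $\kappa>0$. If $\tau^*$ is $m$-optimal, then $|\tau^*\setminus\rho|\le17j/\kappa^2$.*

*Proof.* Take $C=C_1+6$ and $c=1/(6C)$, so that $L/2\le\beta_j\le L$. Part (1) follows from Lemma 2.3.

For part (2), suppose the deficit $d$ in Lemma 4.1 is even or at least $j$. Then $2\lfloor d/2\rfloor\ge(1-1/j)d$. Dividing (4.1) by $d$ gives $\beta_j\ge(1-1/j)L-(C_1+5)\Lambda$, which is false. So a positive deficit in a single window is odd and at most $j-2$. Two such windows would together have a positive even deficit, which we have just excluded.

For part (3), work on the event in the proof of Lemma 4.1, where now $\nu=o(L)$. Fix a window $W=\{p,\dots,p'-1\}$. Suppose it contains $A$ points of $\tau^*\setminus\rho$ and $F$ points of $\rho\setminus\tau^*$, and put $d=A-F$. Let $\mathcal C_W$ be the cost of a segmentation fitted to $y_p,\dots,y_{p'}$ alone.

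Reset $\Pi_\rho y$ at the cut points of $W$, as in Step 3. Its cost on $[p,p']$ is at least $\mathcal C_W(\rho)$. Replace it there by the local fit of $\tau^*$, with the first and last levels set to $\theta_p$ and $\theta_{p'}$. This has cost at most $\mathcal C_W(\tau^*)+2\nu$ on $[p,p']$. Optimality of $\rho$ now gives
$$\mathcal C_W(\rho)-\mathcal C_W(\tau^*)\le\beta_jd+O(\Lambda).$$

The $F$ false changepoints cut the true segments that contain them into at most $2F$ pieces. Thus
$$\mathcal C_W(\tau^*)-\mathcal C_W(\rho\cup\tau^*)\le2F\nu.$$

At a missed changepoint $t$, the local fit of $\rho\cup\tau^*$ jumps by at least $\kappa\sqrt L-2\sqrt\nu\ge\kappa\sqrt L/2$, while that of $\rho$ does not jump. The squared differences between these fits at $t$ and $t+1$ therefore sum to at least $\kappa^2L/8$. Each point is counted at most twice, so by Pythagoras' theorem
$$\mathcal C_W(\rho)-\mathcal C_W(\rho\cup\tau^*)\ge A\kappa^2L/16.$$

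Combining the three inequalities gives
$$A(\kappa^2L/16-2\nu)\le(\beta_j-2\nu)d+o(L).$$
Hence $A=0$ if $d\le0$, and $A\le17d/\kappa^2$ otherwise. Part (2) with $\tau=\tau^*$ completes the proof. ∎

Suppose $M$ and $1/\delta$ are bounded by powers of $\log n$, as they can be for the signals of Section 3. Then so is $w$. For odd $j\ge3$ with $j=o(\log n/\log\log n)$, the two theorems match. There are signals for which the path stays $j$ true positives behind the constrained solution until it has $n^{(1-\eta)/j}$ false positives. For every signal in the class, some member of the path is fewer than $j$ behind and has at most $n^{(1+o(1))/j}$ false positives.

## 5 Application to signals of fixed shape

The segments in Section 3 are single points, but the effect does not depend on this. Fix a finitely supported $g:\mathbb Z\to\mathbb R$ with $m\ge2$ jumps. For a positive integer $h=n^{o(1)}$, set
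$$\theta_t=\sqrt{L/h}\;g\big(\lceil(t-\lfloor n/2\rfloor)/h\rceil\big).$$
For $0\le i\le m$, let $D_i$ be the least value of $\|g-\tilde g\|^2$ over finitely supported $\tilde g$ with at most $m-i$ jumps. Put
$$b^*=\min_{1\le i\le m}D_i/i>0.$$
Take any tolerance $w=n^{o(1)}$ with $w\ge hL$, so that there is a single window.

**Theorem 5.1.** *For this signal the following hold with high probability.*

1. *If $D_i>2\lfloor i/2\rfloor$ for $1\le i\le m$, then every $m$-optimal segmentation has a changepoint within $o(h)$ of each true one.*
2. *If $b^*<1$, then the smallest segmentation on the penalty path with $\mathrm{TP}=m$ has $n^{1-b^*+o(1)}$ changepoints.*

*Proof.* Define $r$ and $H$ as in the proof of Theorem 3.1, so that (3.1) still holds. Since $\|\theta\|^2=O(L)$, (2.1) and the Cauchy–Schwarz inequality give
$$H(\tau)=\|\Pi_\tau\theta\|^2+(r+1)o(L).\tag{5.1}$$

Consider a finitely supported approximation to $\theta$. With its levels held fixed, its error is linear in the position of a jump, as long as that jump stays in one true segment and does not pass another jump. So its jumps can be merged or moved to true changepoints without increasing the error. The least error with at most $m-i$ jumps is therefore $LD_i$, and is attained using true changepoints only.

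The segments containing $p$ or $p'$ contribute $O(Lh/w)=O(1)$ to $\|\Pi_\tau\theta\|^2$. Setting $\Pi_\tau\theta$ to zero on them leaves a finitely supported vector with at most $r$ jumps. For $r\le m$ this gives
$$\|\Pi_\tau\theta\|^2\le\|\theta\|^2-LD_{m-r}+O(1).\tag{5.2}$$

For part (1), let $\tau$ be $m$-optimal with $r=m-i$. By (3.1), (5.1) and (5.2),
$$\|\theta\|^2-o(L)\le G(\tau^*)\le G(\tau)\le\|\theta\|^2-LD_i+2\lfloor i/2\rfloor L+o(L).$$
So $i=0$, and then $\|\theta-\Pi_\tau\theta\|^2=o(L)$. A true change at distance $x$ from $\tau$ makes this error at least a constant times $L\min(x,h)/h$. Hence $x=o(h)$.

For part (2), fix a small $\zeta>0$, and let $i$ attain the minimum defining $b^*$. Suppose $\tau$ is $\beta$-optimal with $\beta\ge(b^*+\zeta)L$ and $r\ge m$. Replace $\tau\cap W$ by the best $m-i$ true changepoints. By (5.1) this loses a gain of at most $ib^*L+(r+1)o(L)$. It saves a penalty of $\beta(r-m+i)$, which is larger, a contradiction. So $\mathrm{TP}=m$ requires $\beta<(b^*+\zeta)L$, and Lemma 2.2 then gives at least $n^{1-b^*-\zeta}/L^4$ changepoints.

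Conversely, let $\tau$ be optimal for $\beta=(b^*-\zeta)L$. If $r=m-i'<m$, then replacing $\tau\cap W$ by $\tau^*$ gains at least $LD_{i'}-o(L)>\beta i'$, again a contradiction. So $\mathrm{TP}(\tau)=m$, and Lemma 2.3 gives $|\tau|\le n^{1-b^*+\zeta+o(1)}$. As $\zeta$ was arbitrary, the result follows. ∎

**Example.** Let the only non-zero values of $g$ be two consecutive values $a$ and $-a$. The signal rises, falls and returns to its baseline, so $m=3$. Here $D_1=a^2$ and $D_2=D_3=2a^2$, which gives $b^*=2a^2/3$. For $1<a^2<3/2$, the best segmentation with three changepoints locates all three changes. The penalty path needs $n^{1-2a^2/3+o(1)}$ changepoints to detect them all.

## 6 Discussion

We have shown that a segmentation skipped by CROPS can be the correct one, even when the Gaussian model is correctly specified, and that recovering its changes from the penalty path can cost polynomially many false positives. This is a property of the linear penalty, so no improvement to the search over $\beta$ can remove it.

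Theorem 4.2 also gives CROPS a guarantee. For the signals it covers, the shortfall at the penalty $\beta_j$ is confined to one group of nearby changes, and is fewer than $j$ changepoints.

The results are asymptotic, and we have not optimised the constants. The penalty $f$ shows that a skipped segmentation can be selected from the data, but we do not claim that it is a good default. The upper bound assumes separated levels and, outside part (3), counts detections within windows. Whether the same exponents hold without these restrictions remains open, as does the corresponding question for changes in both mean and variance.

## References

Aggarwal, A., Schieber, B. and Tokuyama, T. (1994). Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. *Discrete & Computational Geometry*, 12.

Arias-Castro, E., Donoho, D. L. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Transactions on Information Theory*, 51.

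Auger, I. E. and Lawrence, C. E. (1989). Algorithms for the optimal identification of segment neighborhoods. *Bulletin of Mathematical Biology*, 51.

Gao, C., Han, F. and Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. *Annals of Statistics*, 48. arXiv:1705.06386.

Haynes, K., Eckley, I. A. and Fearnhead, P. (2014). Efficient penalty search for multiple changepoint problems. arXiv:1412.3617.

Killick, R., Fearnhead, P. and Eckley, I. A. (2012). Optimal detection of changepoints with a linear computational cost. *Journal of the American Statistical Association*, 107.

Lavielle, M. (2005). Using penalized contrasts for the change-point problem. *Signal Processing*, 85.

Nikolova, M. (2016). Relationship between the optimal solutions of least squares regularized with $\ell_0$-norm and constrained by $k$-sparsity. *Applied and Computational Harmonic Analysis*, 41.

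Shen, X., Pan, W., Zhu, Y. and Zhou, H. (2013). On constrained and regularized high-dimensional regression. *Annals of the Institute of Statistical Mathematics*, 65.

Siegmund, D. and Venkatraman, E. S. (1995). Using the generalized likelihood ratio statistic for sequential detection of a change-point. *Annals of Statistics*, 23.

Su, W., Bogdan, M. and Candès, E. (2017). False discoveries occur early on the Lasso path. *Annals of Statistics*, 45.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Annals of Statistics*, 51. arXiv:2010.11470.

Wang, D., Yu, Y. and Rinaldo, A. (2020). Univariate mean change point detection: penalization, CUSUM and optimality. *Electronic Journal of Statistics*, 14. arXiv:1810.09498.

Yao, Y.-C. (1988). Estimating the number of change-points via Schwarz' criterion. *Statistics & Probability Letters*, 6.

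Zheng, C., Eckley, I. A. and Fearnhead, P. (2022). Consistency of a range of penalised cost approaches for detecting multiple changepoints. *Electronic Journal of Statistics*, 16. arXiv:1911.01716.
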